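\documentclass[11pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title[Kinetic Langevin Integrators without Strong Convexity]{Sharp Convergence Rates of Stochastic Gradient Kinetic Langevin Integrators without Strong Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Leimkuhler, Paulin and Whalley [arXiv:2306.08592, 2023] proved that eight integrators for kinetic Langevin dynamics contract at a rate proportional to the strong convexity constant $m$ of the potential. In this article we remove strong convexity. For every log-concave target whose potential has a Lipschitz gradient, each of the eight schemes converges exponentially fast to its own invariant measure in Wasserstein distance. This holds on a larger range of stepsizes and frictions, and sub-Gaussian gradient noise is allowed. For each potential we determine the relaxation time of Lipschitz observables up to constants. We deduce that $m$ may be replaced by the curvature on a ball around the mode, or by the spectral gap of the target. The second replacement costs a stepsize-dependent factor, which we show is attained. The proof rests on a principle for non-reversible chains that turns non-expansion and weak concentration into exponential contraction.
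\end{abstract}

\maketitle

\section{Introduction}

Many algorithms for sampling a density $\pi\propto e^{-U}$ on $\R^n$ are discretizations, with stepsize $h$, of kinetic Langevin dynamics with friction $\gamma>0$,
\begin{equation}\label{eq:KLD}
dX_t=V_t\,dt,\qquad dV_t=-\nabla U(X_t)\,dt-\gamma V_t\,dt+\sqrt{2\gamma}\,dB_t .
\end{equation}
The force is often replaced by an unbiased estimate. The resulting chain has its own invariant measure $\pi_h$, and the speed of convergence to $\pi_h$ governs both the burn-in and the correlation between samples.

Leimkuhler, Paulin and Whalley \cite[Theorems 5.1 and 7.2]{LPW}, extending \cite{LPW0}, estimated this speed for eight schemes: EM, BBK, SPV, SVV, BAOAB, OBABO, rOABAO and SES. They assume that $U$ is $m$-strongly convex, that $\nabla U$ is $M$-Lipschitz, and that $\gamma$ is at least a constant multiple of $\sqrt M$. Their contraction rate per step is of order $\delta m$, where the effective stepsize $\delta$ is of order $h/\gamma$ or $h^2/(1-e^{-\gamma h})$. Other results under strong convexity include \cite{DRD,Mon,GLMM,KGPD,PW}. Bou-Rabee \cite{BR} showed that no fixed tuning of the standard splittings beats the resulting order $m/M$ in the worst case.

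For a given target, however, $m$ can be a poor guide, because it is an infimum over the whole space. In Bayesian logistic regression it equals the prior precision however many data there are, and for a flat prior it is zero.

Three kinds of results go beyond strong convexity. Reflection couplings give contraction for certain schemes when $U$ is strongly convex at large distances \cite{CM,SW}. They allow energy barriers, and their rates deteriorate exponentially with the size of the exceptional region. Drift and minorization conditions give geometric ergodicity without identifying the rate \cite{DEMS}. Finally, under convexity or a functional inequality one can bound the distance to $\pi$ \cite{DKR,ZCLBE,Leh2,ACZ}. These bounds contain a discretization error that does not decay, so they give no rate of convergence to $\pi_h$. For the overdamped Euler scheme with a convex potential, Altschuler and Talwar found the mixing time to $\pi_h$ on a bounded domain \cite{AT} and proved tail bounds for $\pi_h$ \cite{AT2}.

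The purpose of this article is to find the rate for every convex potential and all eight schemes. Let $D_h^2$ be the largest variance of a $1$-Lipschitz function under $\pi_h$. Theorem \ref{thm:main} gives contraction at a rate of order $\delta/D_h^2$, together with a matching lower bound on the relaxation time. It also estimates $D_h$ in terms of $U$, which leads to Table \ref{tab:results}. There $C_P\le 1/m$ is the Poincar\'e constant of $\pi$, which is finite for every log-concave target.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|c|c|}
\hline
Hypothesis besides convexity & rate in \cite{LPW} & rate here\\
\hline
$m$-strongly convex & $\delta m$ & $\delta m$\\
$m_0$-strongly convex within $C\sqrt{n/m_0}$ of the mode & none if $m=0$ & $\delta m_0$\\
$m_0$-strongly convex at distances above $R$ & none if $m=0$ & $\delta/(R^2+1/m_0)$\\
none & none if $m=0$ & $\delta/\big(C_P(1+h^2Mn)^2\big)$\\
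\hline
\end{tabular}
\medskip
\caption{Orders of the rates per step, for exact gradients. For rOABAO the constants are uniform only while $h^2Mn$ is bounded. For SPV and SVV the potential is rescaled as in Section \ref{sec:kick}.}
\label{tab:results}
\end{table}

\section{Assumptions and definitions}

\subsection{Assumptions on the potential}

\begin{assumption}\label{as:U}
$U$ is convex, $\nabla U$ is $M$-Lipschitz and $e^{-U}$ is integrable.
\end{assumption}

Such a potential has a minimizer, and we normalize so that $U(0)=\min U=0$. Its gradient is cocoercive:
\begin{equation}\label{eq:coco}
|\nabla U(x)-\nabla U(y)|^2\le M\ip{\nabla U(x)-\nabla U(y)}{x-y}.
\end{equation}
The Poincar\'e constant $C_P$ is the least number such that $\Var_\pi f\le C_P\,\pi(|\nabla f|^2)$ for all $f$. It is finite \cite{Bob}. We quote three further results.
\begin{itemize}
\item[(F1)] If $\nu$ has Poincar\'e constant at most $K$ and $f$ is $1$-Lipschitz, then $\nu(e^{(f-\nu f)/\sqrt K})\le3$ \cite[Proposition 4.1]{BL}.
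\item[(F2)] If $\pi$ is log-concave and $\pi(f>\operatorname{med}f+t)\le1/4$ for all $1$-Lipschitz $f$, then $C_P$ is at most a universal multiple of $t^2$ \cite{Mil,Mil2}.
\item[(F3)] If two log-concave probability measures are at total variation distance at most $1-\alpha$, their Poincar\'e constants agree up to a factor depending only on $\alpha>0$ \cite[Section 5]{Mil}.
\end{itemize}

We also need the standard bounds
\begin{equation}\label{eq:basic}
\pi(e^{\ip u{\nabla U}})\le e^{M|u|^2/2},\qquad MC_P\ge1,\qquad |x|\le\sqrt{C_P}\,(U(x)+8n).
\end{equation}
The first follows by exponentiating and integrating $-U(x)+\ip u{\nabla U(x)}\le -U(x-u)+M|u|^2/2$. It gives $\pi((\partial_1U)^2)\le M$, so the second follows from $\operatorname{Cov}_\pi(x_1,\partial_1U)=1$. For the third, let $\bar x$ be the mean of $\pi$ and put $f=\ip e{\cdot-\bar x}/\sqrt{C_P}$ with $|e|=1$. Substitute $y\mapsto(x+y)/2$ in $\pi(e^f)$ and use $U((x+y)/2)\le U(x)/2+U(y)$. By (F1) and Jensen's inequality,
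\[
3\ge2^{-n}e^{(f(x)-U(x))/2}\,\pi(e^{f/2})\ge2^{-n}e^{(f(x)-U(x))/2}.
\]
Thus $|x-\bar x|\le\sqrt{C_P}(U(x)+4n)$, which we apply at $x$ and at $0$.

\subsection{Assumptions on the stochastic gradient}

A stochastic gradient is a measurable function $\mathcal G(x,\omega)=\nabla U(x)+\mathcal E(x,\omega)$ of $x$ and a random variable $\omega$, with $\E\,\mathcal E(x,\omega)=0$.

\begin{assumption}\label{as:L}
There is $L\ge0$ such that for all $x,y$,
\[
\E|\mathcal E(x,\omega)-\mathcal E(y,\omega)|^2\le L\ip{\nabla U(x)-\nabla U(y)}{x-y}.
\]
\end{assumption}

\begin{assumption}\label{as:sigma}
There is $\sigma\ge0$ such that, for all $x$ and all $1$-Lipschitz $F$, the variable $Y=F(\mathcal E(x,\omega))$ satisfies $\E e^{a(Y-\E Y)}\le e^{a^2\sigma^2/2}$ for all $a\in\R$.
\end{assumption}

Put $\mathcal V=\sup_x\E|\mathcal E(x,\omega)|^2$, so that $\mathcal V\le n\sigma^2$. Exact gradients have $L=\sigma=\mathcal V=0$. Assumption \ref{as:L} is a two-point form of the expected smoothness condition of stochastic optimization \cite{Gow}. Section \ref{sec:SG} verifies both assumptions for minibatches.

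\subsection{Modified Euclidean norms and Wasserstein distance}

For a constant $b>0$ that depends on the scheme, we use the coordinates and norm
\[
z=(q,w)=(x+bv,\;bv),\qquad \|z\|^2=|q|^2+|w|^2 .
\]
This is the norm $\|\cdot\|_{2b^2,b}$ of \cite{LPW}; similar coordinates appear in \cite{EGZ,DRD}. On $\R^{2n}$, Lipschitz constants and the Wasserstein distances $\W_p$ refer to this norm. Recall that $\W_1(\mu,\nu)$ is the supremum of $\mu f-\nu f$ over $1$-Lipschitz $f$. We write $d_S$ for the distance to a set $S$, and
\[
|\nabla f|(z)=\limsup_{z'\to z}\frac{|f(z')-f(z)|}{\|z'-z\|}.
\]

\section{Proof Strategy}\label{sec:strategy}

When $m=0$, synchronous coupling shows only that distances do not grow. For reversible diffusions with this property, E.~Milman \cite{Mil} proved that weak concentration implies a spectral gap. M\"unch \cite{Mun} obtained an analogue for finite reversible chains; see also \cite{MS}. Our chains are not reversible, and their noise is degenerate and need not be Gaussian, so we argue directly.

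The argument combines two known ideas. The first is Ollivier's observation that non-expansion transmits the pull of an attracting point to all distances \cite{Oll}. The second is a gradient estimate of the type introduced by Hairer and Mattingly \cite{HM}. In place of an attracting point we use a sequence of sets of large measure, adapted to the test function. This keeps the dimension out of the estimates.

Fix $\varepsilon=1/48$ and $s=\varepsilon^5/2$. Let $K$ be a Markov kernel on a Euclidean space, with finite first moments and an invariant probability measure $\mu$. Call a Borel set $S$ \emph{large} if $\mu(S)\ge1/4$. Put $r(z)=\int\|z-z'\|\,\mu(dz')$, so that $d_S\le4r$ for large $S$.

\begin{proposition}\label{prop:abs}
Suppose that the following hold for some $\ell>0$ and $A\ge1$.
\begin{itemize}
\item[(H1)] $|\nabla Kf|\le(K|\nabla f|^2)^{1/2}$ for Lipschitz $f$.
\item[(H2)] $|\nabla Kf|\le\ell^{-1}\sup|f|+\varepsilon(K|\nabla f|^2)^{1/2}$ for bounded Lipschitz $f$.
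\item[(H3)] For each $1$-Lipschitz $f$ there is a $2$-Lipschitz $V\ge0$ with $\mu V\le A\ell$, and for each $a>0$ a $1$-Lipschitz $\Phi$, such that $a^{-1}\log Ke^{af}\le\Phi\le Kf+aV^2$.
\item[(H4)] $\mu(Kd_S>s\ell/16)\le1/16$ for every large $S$.
\end{itemize}
Then there are $c,C>0$, depending only on $A$, with the following properties.
\begin{itemize}
\item[(i)] $\mu(e^{c\,d_S/\ell})\le C$ for every large $S$.
\item[(ii)] For $1$-Lipschitz $f$ and $j\ge0$,
\[
|\nabla K^jf|\le e^{-cj+r/\ell},\qquad |K^jf-\mu f|\le C\ell e^{-cj+r/\ell},\qquad \Var_\mu(K^jf)\le C\ell^2e^{-2cj}.
\]
\item[(iii)] If $\nu$ has a finite first moment and $\W_1(\nu K,\nu)\le s\ell/16$, then $\nu(d_S\le s\ell)\ge3/4$ whenever $\mu(S)\ge1/2$.
\end{itemize}
\end{proposition}

\begin{proof}
Rescale so that $\ell=1$, and put $\lambda=s/(16\cdot17^2A^2)$. For a large set $S$, take $V$ and $\Phi$ from (H3) with $f=d_S$, and define the closed set
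\[
S^*=\{Kd_S\le s/16,\ V\le16A\}.
\]
By (H4) and Markov's inequality, $\mu(S^*)\ge7/8$. By (H1), $Kd_S$ is $1$-Lipschitz, so $Kd_S\le2s$ on the neighbourhood $\{d_{S^*}\le s\}$. Hence
\begin{equation}\label{eq:near}
K(z,\{d_S\ge\varepsilon\})\le\varepsilon^4\qquad\text{if }d_{S^*}(z)\le s.
\end{equation}
Apply (H2) to $\min(d_S,\varepsilon)$ and (H1) to $(d_S-\varepsilon)_+$. On the same neighbourhood this gives $|\nabla Kd_S|\le2\varepsilon+\varepsilon^2\le1/16$. Integrating from a nearest point of $S^*$, we find $Kd_S\le s/8$ there. Also $V\le17A$ there, so $\Phi\le s/2$ if $a\le4\lambda$. Since $Kd_S$ and $\Phi$ are $1$-Lipschitz, on the whole space and for $0<a\le4\lambda$ we have
\begin{equation}\label{eq:drift}
Kd_S\le\frac s8+(d_{S^*}-s)_+,\qquad \frac1a\log Ke^{ad_S}\le\frac s2+(d_{S^*}-s)_+ .
\end{equation}

(i) With $a=4\lambda$, \eqref{eq:drift} gives $Ke^{ad_S}\le e^{as/2}+e^{-as/2}e^{ad_{S^*}}$. The set $S^*$ is again large, so we can iterate. All large sets meet a fixed ball $\{\|z\|\le R\}$ of measure above $3/4$. Therefore
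\begin{equation}\label{eq:expmom}
K^je^{ad_S}(z)\le C+e^{-jas/2}e^{a(\|z\|+R)}.
\end{equation}
By invariance, $\mu(e^{ad_S}\wedge N)\le\mu((K^je^{ad_S})\wedge N)$. Let $j\to\infty$ and then $N\to\infty$.

(ii) Suppose that $f$ is Lipschitz and $|\nabla f|\le e^{\lambda d_S}$, where $\mu(S)\ge3/4$. We claim that
\begin{equation}\label{eq:claim}
|\nabla Kf|\le e^{-\lambda s/2}e^{\lambda d_{S'}}\quad\text{for some $S'$ with }\mu(S')\ge3/4 .
\end{equation}
We may assume that $0$ is a median of $f$. The sets $S_\pm=S\cap\{\pm f\le0\}$ are large, and integration along segments gives
\begin{equation}\label{eq:median}
\pm f\le d_{S_\pm}e^{\lambda d_{S_\pm}}\le\lambda^{-1}e^{2\lambda d_{S_\pm}}.
\end{equation}
In particular $|f|\ge2\varepsilon$ forces $d_{S_+}\ge\varepsilon$ or $d_{S_-}\ge\varepsilon$. Take $S'=S_+^*\cap S_-^*$.

Where $d_{S'}\le s$, \eqref{eq:near} gives $K(\cdot,\{|f|\ge2\varepsilon\})\le2\varepsilon^4$. Since $d_S\le d_{S_+}$, \eqref{eq:drift} gives $(Ke^{4\lambda d_S})^{1/4}\le2$ there. Let $f_1$ be $f$ truncated at $\pm2\varepsilon$. Apply (H2) to $f_1$, and (H1) with the Cauchy--Schwarz inequality to $f-f_1$. This gives
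\[
|\nabla Kf|\le2\varepsilon+2\varepsilon+2(2\varepsilon^4)^{1/4}\le\tfrac12\le e^{-\lambda s/2}.
\]
Where $d_{S'}>s$, (H1) and \eqref{eq:drift} give $|\nabla Kf|\le(Ke^{2\lambda d_{S_+}})^{1/2}\le e^{\lambda(d_{S'}-s/2)}$. This proves \eqref{eq:claim}.

For $1$-Lipschitz $f$, start with $S$ equal to the whole space. By induction, $|\nabla K^jf|\le e^{-j\lambda s/2}e^{\lambda d_{S_j}}$ with $\mu(S_j)\ge3/4$, which gives the first bound. The other two follow from \eqref{eq:median} applied to $e^{j\lambda s/2}K^jf$, using $\mu(e^{4\lambda d_{S_\pm}})\le C$ and $2\lambda d_{S_\pm}\le r$.

(iii) Let $F$ be the supremum of $\nu d_{S_0}$ over large $S_0$. It is finite, and we choose $S_0$ with $\nu d_{S_0}\ge F-s/16$. The set $S_1=S\cap S_0^*$ is large, so \eqref{eq:drift} gives
\[
F-\frac s8\le\nu Kd_{S_0}\le\frac s8+\nu\big((d_{S_1}-s)_+\big)\le\frac s8+F-s\,\nu(d_{S_1}>s).
\]
Thus $\nu(d_S>s)\le\nu(d_{S_1}>s)\le1/4$.
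\end{proof}

\section{Numerical Integrators}\label{sec:schemes}

We consider the schemes of \cite[Section 4]{LPW}. Write $\eta=e^{-\gamma h}$, let $\xi$ be a standard Gaussian vector, and let $G(y)=\mathcal G(y,\omega)$. As in \cite{LPW}, consecutive substeps at the same position share one stochastic gradient. We also follow that paper in regrouping the substeps into a Markovian cycle $(x,v)\mapsto(x^+,v^+)$ with one gradient evaluation. We denote the kernel of this cycle by $P$, and return to the original ordering in Remark \ref{rem:order}.

\subsection{Euler--Maruyama and the stochastic Euler scheme}
EM is the update $x^+=x+hv$, $v^+=(1-\gamma h)v-hG(x)+\sqrt{2\gamma h}\,\xi$. We take $\gamma h\le1$. SES solves \eqref{eq:KLD} exactly for time $h$, with $\nabla U$ replaced by the constant $G(x)$.

\subsection{OBABO, BBK, SPV and SVV}\label{sec:kick}
A full position update followed by all the velocity updates gives
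\[
x^+=x+hv,\qquad v^+=\beta v-\frac{h(1+\beta)}{2T}G(x^+)+\sqrt{1-\beta^2}\,\xi .
\]
OBABO has $\beta=\eta$ and $T=1$. The Br\"unger--Brooks--Karplus scheme (BBK) has $\beta=(2-\gamma h)/(2+\gamma h)$ and $T=1$, and we take $\gamma h\le2$. The stochastic position and velocity Verlet schemes (SPV, SVV) have $\beta=\eta$ and $T=\frac{\gamma h}2\coth\frac{\gamma h}2=1+O(\gamma^2h^2)$.

The cycle of SPV and SVV is therefore the OBABO cycle for the potential $U/T$. \emph{For these two schemes, $U$ and $\mathcal G$ stand from now on for $U/T$ and $\mathcal G/T$}, and $\pi$, $C_P$, $M$ and the other constants refer to the rescaled potential.

\subsection{BAOAB and the randomized midpoint method}
Here the cycle is
\[
x^+=x+hv-\tfrac12h^2G(x+uv),\qquad v^+=\eta\big(v-hG(x+uv)\big)+\sqrt{1-\eta^2}\,\xi,
\]
with $u=h/2$ for BAOAB and $u$ uniform on $[0,h]$ for rOABAO.

\subsection{A common form}
Substituting $q=x+bv$ and $w=bv$ turns each cycle into
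\begin{equation}\label{eq:NF}
\begin{aligned}
y_k&=q_k-\tau_kw_k,\\
q_{k+1}&=q_k-\delta\,\mathcal G(y_k,\omega_k)+\sqrt{2\delta}\,\xi_k,&\qquad \xi_k&=B_{k+1}-B_k,\\
w_{k+1}&=\beta w_k-\theta\delta\,\mathcal G(y_k,\omega_k)+\sqrt{2\delta}\,\zeta_k,&\zeta_k&=\textstyle\int_k^{k+1}\phi(t-k)\,dB_t ,
\end{aligned}
\end{equation}
with the parameters of Table \ref{tab:param}. The Brownian motion $B$ and the i.i.d.\ sequences $(\omega_k)$ and $(\tau_k)$ are independent. For SES $\phi(t)=\eta^{1-t}$, and otherwise $\phi=1$. A related reduction of the splittings to a heavy-ball recursion is used in \cite{BR}.

\begin{table}[h]
\centering\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Algorithm & $b$ & $\beta$ & $\delta$ & $\theta$ & $\tau_k$\\
\hline
EM & $1/\gamma$ & $1-\gamma h$ & $h/\gamma$ & $1$ & $1$\\
SES & $1/\gamma$ & $\eta$ & $h/\gamma$ & $\frac{1-\eta}{\gamma h}$ & $1$\\
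BBK & $\frac h2+\frac1\gamma$ & $\frac{2-\gamma h}{2+\gamma h}$ & $h/\gamma$ & $1$ & $\beta$\\
OBABO, SPV, SVV & $\frac h{1-\eta}$ & $\eta$ & $\frac{h^2(1+\eta)}{2(1-\eta)}$ & $1$ & $\eta$\\
BAOAB & $\frac h{1-\eta}$ & $\eta$ & $\frac{h^2(1+\eta)}{2(1-\eta)}$ & $\frac{2\eta}{1+\eta}$ & $\frac{1+\eta}2$\\
rOABAO & $\frac h{1-\eta}$ & $\eta$ & $\frac{h^2(1+\eta)}{2(1-\eta)}$ & $\frac{2\eta}{1+\eta}$ & uniform on $[\eta,1]$\\
\hline
\end{tabular}
\medskip
\caption{Parameters of the common form \eqref{eq:NF}.}
\label{tab:param}
\end{table}

Put $\Gamma=1-\beta$. In every case
\[
0\le\beta<1,\qquad \theta,\ \tau_k,\ \phi(t)\in[\beta,1],\qquad \delta\Gamma\le h^2 .
\]

\section{Convergence Rates}

Define $\chi>0$ and $E_h$ by
\[
\chi^2=\delta M\Big(\frac1\Gamma+\frac12\Big)+\delta L,\qquad E_h=h^2Mn+\delta\mathcal V .
\]
Our restriction on the stepsize and friction is $\chi<1$. It does not involve the dimension, and it implies $\delta M\le\Gamma$. As $h\to0$ it becomes $\gamma>\sqrt M$.

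On the parameter ranges of \cite[Theorem 5.1]{LPW}, the quantity $\chi^2-\delta L$ is at most $5/16$ for EM, $5/48$ for BBK, $7/44$ for SPV and SVV, $7/100$ for SES, and $1/4$ for the other three schemes. Those ranges are therefore covered whenever $\delta L\le1/2$.

Let $\Theta=\delta\sigma^2$. For rOABAO the random midpoint acts as additional gradient noise, and we put $\Theta=\delta\sigma^2+E_h$ instead. \emph{From now on, $c$ and $C$ denote positive constants that depend only on an upper bound $\bar\chi<1$ for $\chi$ and on an upper bound for $\Theta$.} They may change from line to line.

\begin{theorem}\label{thm:main}
Consider any scheme of Table \ref{tab:param} under Assumptions \ref{as:U}--\ref{as:sigma}, with $\chi<1$. Then $P$ has a unique invariant probability measure $\pi_h$, and
\[
D_h^2:=\sup_{\operatorname{Lip}f\le1}\Var_{\pi_h}f<\infty,\qquad r(z):=\int\|z-z'\|\,\pi_h(dz')\le\|z\|+Cn\sqrt{C_P}.
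\]
With the rate $c(h)=c\,\delta/D_h^2$ we have, for all $z,z'\in\R^{2n}$ and $k\ge0$,
\begin{gather}
\W_1\big(P^k(z,\cdot),P^k(z',\cdot)\big)\le Ce^{\max\{r(z),r(z')\}/D_h}\,e^{-c(h)k}\,\|z-z'\|,\label{eq:T1}\\
\W_1\big(P^k(z,\cdot),\pi_h\big)\le CD_h\,e^{r(z)/D_h}\,e^{-c(h)k},\label{eq:T2}\\
1-C\,c(h)k\ \le\ D_h^{-2}\sup_{\operatorname{Lip}f\le1}\Var_{\pi_h}(P^kf)\ \le\ Ce^{-2c(h)k}.\label{eq:T3}
\end{gather}
The scale $D_h$ satisfies the following estimates.
\begin{itemize}
\item[(a)] Always $D_h^2\le C\,C_P(1+E_h)^2$. If $E_h\le c$, then also $D_h^2\ge c\,C_P$.
\item[(b)] Let $0<m_0\le M$, $R\ge0$ and $R_0\ge C(R+\sqrt{n/m_0})$. Suppose that
\[
\ip{\nabla U(x)-\nabla U(y)}{x-y}\ge m_0(|x-y|^2-R^2)\qquad\text{for }|x|,|y|\le R_0 .
\]
Then $D_h^2\le C(R^2+1/m_0)$.
\end{itemize}
\end{theorem}

By \eqref{eq:T3}, the number of steps needed to halve the largest variance of a Lipschitz observable is of order exactly $D_h^2/\delta$. In this sense the rate is sharp for each potential. When $E_h$ is small, (a) identifies this number as $C_P/\delta$ up to constants. Part (b) with $m_0=m$ and $R=0$ recovers the order $\delta m$ of \cite{LPW}. Proposition \ref{prop:sync} below also recovers the explicit, uniform contraction of that paper.

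\begin{remark}
The dependence on the starting points cannot be removed. If $\nabla U$ is bounded, the mean of $q_k$ moves by at most $\delta\sup|\nabla U|$ per step. Any exponential bound then needs a prefactor that grows exponentially with $|q_0|$. For an initial law $\nu$ with a density, \eqref{eq:T3} and the Cauchy--Schwarz inequality give
\[
\W_1(\nu P^k,\pi_h)\le CD_h\|d\nu/d\pi_h\|_{L^2(\pi_h)}\,e^{-c(h)k}.
\]
\end{remark}

\begin{remark}
By \eqref{eq:expmom} and Lemma \ref{lem:fluct}, all moments of $P^k(z,\cdot)$ are bounded in $k$. Apply $(\E Y^p)^2\le\E Y\,\E Y^{2p-1}$ to the distance $Y$ in a $\W_1$-optimal coupling. Then \eqref{eq:T2} gives convergence in $\W_p$ at rate $c(h)/(2p)$, for each finite $p\ge1$.
\end{remark}

\begin{remark}\label{rem:order}
In the original ordering, $k$ steps of a scheme consist of a bounded number of initial substeps, $k-1$ steps of $P$, and a bounded number of final substeps \cite[Sections 6 and 7]{LPW}. In the coordinates $(q,w)$, each substep is a bounded linear map, plus a bounded multiple of $\delta\mathcal G$, plus Gaussian noise. The map $\delta\mathcal G$ is $1$-Lipschitz in mean square, because $\delta^2M(M+L)\le1$. So the final substeps increase $\W_1$ by at most a universal factor. The initial substeps, started from a point, produce a law with all exponential moments. The original iterates therefore converge at the same rate $c(h)$, to the image of $\pi_h$ under the final substeps.
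\end{remark}

\section{Proof of Theorem \ref{thm:main}}

We apply Proposition \ref{prop:abs} to a power of $P$. Sections \ref{sec:one} and \ref{sec:steer} give (H1)--(H3), and Section \ref{sec:diff} gives the concentration needed for (H4).

\subsection{One-step estimates}\label{sec:one}

Let $\Delta=(q,w)$, $\tau\in[\beta,1]$ and $y=q-\tau w$. Let $G$ be a random vector with mean $g$, and put $\Delta^\circ=(q-\delta G,\beta w-\theta\delta G)$. Expanding the squares gives
\[
\E\|\Delta^\circ\|^2=\|\Delta\|^2-2\delta\ip gy-(1-\beta^2)|w|^2-2\delta(\tau+\beta\theta)\ip gw+\delta^2(1+\theta^2)\E|G|^2 .
\]
The term in $\ip gw$ is at most $\chi(1-\beta^2)|w|^2+\delta^2(1+\beta)|g|^2/(\chi\Gamma)$. Moreover
\[
\delta^2\Big(\frac{1+\beta}{\chi\Gamma}+2\Big)\le\frac{2\delta}{M}\cdot\frac{\chi^2-\delta L}{\chi}\le\frac{2\delta}M(\chi-\delta L).
\]
Hence
\begin{equation}\label{eq:master}
\begin{split}
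\E\|\Delta^\circ\|^2\le{}&\|\Delta\|^2-2\delta\ip gy-(1-\chi)(1-\beta^2)|w|^2\\
&+\frac{2\delta}M(\chi-\delta L)|g|^2+2\delta^2\E|G-g|^2 .
\end{split}
\end{equation}
We use this inequality in three ways.

\emph{Synchronous coupling.} Let $\Delta$ be the difference of two chains that share $B$, $\omega_k$ and $\tau_k$. Then $\Delta^\circ$ is the next difference, and $g$ is a difference of gradients at two points that differ by $y$. By \eqref{eq:coco} and Assumption \ref{as:L}, for each value of $\tau$,
\begin{equation}\label{eq:sync}
\E\|\Delta^\circ\|^2\le\|\Delta\|^2-(1-\chi)\big[2\delta\ip gy+(1-\beta^2)|w|^2\big]\le\|\Delta\|^2 .
\end{equation}
In particular $P$ preserves $1$-Lipschitz functions, and so it is Feller.

\emph{Perturbed evaluation points.} Suppose that $g=\int_0^1g_t\,dt$, where $g_t$ is a difference of gradients at two points that differ by $y+e_t$. Then $\ip{g_t}y\ge|g_t|^2/M-|g_t||e_t|$. Using $|g|^2\le\int_0^1|g_t|^2dt$ and maximizing over $|g_t|$, we get
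\begin{equation}\label{eq:pert}
\E\|\Delta^\circ\|^2\le\|\Delta\|^2+\frac{\delta M}{2(1-\chi)}\int_0^1|e_t|^2dt+2\delta^2\E|G-g|^2 .
\end{equation}

\emph{Moments.} Take $\Delta=Z_k=(q_k,w_k)$ and $g=\nabla U(y_k)$. Then $|g|^2\le M\ip g{y_k}$ and $\ip g{y_k}\ge U(y_k)$. The Gaussian noise adds at most $4\delta n$, and $\delta^2\mathcal V\le C\delta n$. Thus
\[
\E\|Z_{k+1}\|^2\le\E\|Z_k\|^2-(1-\chi)\,\E\big[2\delta U(y_k)+\Gamma|w_k|^2\big]+C\delta n .
\]
Start at the origin and average over $k$. We have $\|Z_k\|\le|y_k|+2|w_k|$ and $\delta/\Gamma\le1/M\le C_P$, so \eqref{eq:basic} shows that the averaged laws are tight. Any limit point $\pi_h$ is invariant. By lower semicontinuity, for $Z_0\sim\pi_h$,
\begin{equation}\label{eq:mom}
\E\,U(y_0)\le Cn,\qquad \E|w_0|^2\le C\delta n/\Gamma,\qquad \E\|Z_0\|\le Cn\sqrt{C_P}.
\end{equation}
We fix this $\pi_h$. The bound on $r$ in the theorem follows.

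\subsection{Steering and fluctuations}\label{sec:steer}

Call $\ell$ \emph{admissible} if $\ell^2\ge4/((1-\chi)M)$. Then $\rho=\delta/\ell^2$ satisfies $\rho\le(1-\chi)\Gamma/4$. Let $Z$ be a chain \eqref{eq:NF}. We say that $\tilde Z$ is \emph{steered towards $Z$ at scale $\ell$} if it solves \eqref{eq:NF} with the same $\omega_j$ and $\tau_j$, but with $B$ replaced by
\[
d\tilde B_t=dB_t-\frac{\rho}{\sqrt{2\delta}}(\tilde q_j-q_j)\,dt,\qquad j\le t<j+1 .
\]
Initial states are always taken independent of the noise. Let $H$ be the relative entropy of the law of $(\tilde Z_0,(\omega_j),(\tau_j),\tilde B)$ with respect to that of $(\tilde Z_0,(\omega_j),(\tau_j),B)$.

\begin{lemma}\label{lem:steer}
For admissible $\ell$, the difference $\Delta_k=\tilde Z_k-Z_k$ satisfies
\[
\E\|\Delta_k\|^2\le(1-\rho/2)^k\,\E\|\Delta_0\|^2,\qquad H\le\E\|\Delta_0\|^2/(2\ell^2).
\]
Moreover $K=P^{k_\ell}$, with $k_\ell=\lceil16\ell^2/\delta\rceil\le17\ell^2/\delta$, satisfies \textup{(H1)} and \textup{(H2)}.
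\end{lemma}

\begin{proof}
If $\Delta_j=(q,w)$, then $\Delta_{j+1}=\Delta^\circ-\rho(q,\bar\phi q)$, where $\bar\phi=\int_0^1\phi\le1$. Conditionally on the past and on $\tau_j$,
\begin{align*}
\E\|\Delta_{j+1}\|^2&\le\E\|\Delta^\circ\|^2-2\rho|q|^2+2\rho|q|\,(|w|+2\delta|g|)+2\rho^2|q|^2\\
&\le\E\|\Delta^\circ\|^2-\tfrac12\rho|q|^2+3\rho\big(|w|^2+2\delta\ip gy\big).
\end{align*}
Here we used $\rho\le1/4$ and $\delta|g|^2\le\ip gy$. The term subtracted in \eqref{eq:sync} is at least $4\rho(|w|^2+2\delta\ip gy)$, which proves the first bound.

The relative entropy of a Brownian motion with adapted drift, with respect to Wiener measure, is at most half the expected integral of the squared drift \cite[Proposition 1]{Leh}. We apply this conditionally on the initial states and on all $\omega_j,\tau_j$. It gives $H\le\frac{\rho^2}{4\delta}\sum_j\E\|\Delta_j\|^2$, and the second bound follows.

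Now start $Z$ at $z$ and $\tilde Z$ at $z'$, and take $k=k_\ell$. Then $(1-\rho/2)^{k/2}\le e^{-4}<\varepsilon$. Let $J=|f(\tilde Z_k)-f(Z_k)|/\|\Delta_k\|$, with $0/0=0$. Pinsker's inequality and the Cauchy--Schwarz inequality give
\[
|Kf(z')-Kf(z)|\le\sqrt{2H}\,\sup|f|+\varepsilon\|z-z'\|(\E J^2)^{1/2}.
\]
As $z'\to z$, the variable $J$ stays bounded and $\tilde Z_k\to Z_k$ in probability. Hence $\limsup\E J^2\le K|\nabla f|^2(z)$, which proves (H2). The same argument with the synchronous coupling proves (H1).
\end{proof}

\begin{lemma}\label{lem:fluct}
Let $f$ be $1$-Lipschitz and $k\ge1$. There is a $2$-Lipschitz $V\ge0$ with $\pi_h(V^2)\le Ck\delta$ and $\Var_{P^k(z,\cdot)}f\le V(z)^2$. For each $a>0$ there is a $1$-Lipschitz $\Phi$ with $a^{-1}\log P^ke^{af}\le\Phi\le P^kf+aV^2$.
\end{lemma}

\begin{proof}
Let $K_\tau$ be the $k$-step kernel for fixed $\tau=(\tau_0,\dots,\tau_{k-1})$. In one step, the Gaussian noise has covariance at most $4\delta I$, and the new state is a $\sqrt2\,\delta$-Lipschitz function of $\mathcal E$. Each step preserves $1$-Lipschitz functions, by \eqref{eq:sync}. Gaussian concentration and Assumption \ref{as:sigma}, applied at each step, therefore give
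\[
\log K_\tau e^{af}\le aK_\tau f+\tfrac12a^2v_0^2,\qquad v_0^2=k(4\delta+2\delta^2\sigma^2).
\]
Let $O=\sup_\tau|K_\tau f-P^kf|$, where $\tau$ ranges over its possible values. Put
\[
V=v_0+O,\qquad \Phi=\tfrac12av_0^2+a^{-1}\log\E_\tau e^{aK_\tau f}.
\]
These functions have the stated Lipschitz constants. Hoeffding's lemma gives $\Phi\le P^kf+\frac a2(v_0^2+O^2)$, and the variance is at most $v_0^2+O^2$.

It remains to bound $O$, which vanishes except for rOABAO. For that scheme, couple the chain with fixed $\tau$ to the chain $Z'$ with random $\tau'$, using the same starting point, $B$ and $\omega_j$. Inequality \eqref{eq:pert} applies with $|e_t|\le\Gamma|w_j'|$ and $\E|G-g|^2\le4\mathcal V$. So, uniformly in $\tau$,
\[
|K_\tau f(z)-P^kf(z)|^2\le C\delta M\Gamma^2\sum_{j<k}\E_z|w'_j|^2+8k\delta^2\mathcal V .
\]
By \eqref{eq:mom} and $\delta\Gamma\le h^2$, we get $\pi_h(O^2)\le Ck\delta E_h\le Ck\delta$.
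\end{proof}

Thus $P^{k_\ell}$ satisfies (H3) with a constant $A\le C$ that does not depend on $\ell$.

\subsection{Comparison with the diffusion}\label{sec:diff}

Consider the diffusion
\begin{equation}\label{eq:diff}
dQ=-\delta\nabla U(X)\,dt+\sqrt{2\delta}\,dB,\qquad dW=-\Gamma W\,dt+dQ,\qquad X=Q-W.
\end{equation}
Since $dX=\Gamma W\,dt$, this is kinetic Langevin dynamics with a modified friction and time scale. Its invariant law $\bar\pi$ makes $X\sim\pi$ and $W\sim\mathcal N(0,(\delta/\Gamma)I)$ independent. In the coordinates $(q,w)$, the Poincar\'e constant of $\bar\pi$ is at most $3C_P$. By (F1) and the entropy inequality $\nu F\le\mathrm{KL}(\nu|\mu)+\log\mu(e^F)$,
\begin{equation}\label{eq:TE}
\W_1(\nu,\bar\pi)\le\sqrt{3C_P}\,\big(\log3+\mathrm{KL}(\nu|\bar\pi)\big).
\end{equation}

\begin{lemma}\label{lem:comp}
Let $\tilde Z_0\sim\bar\pi$. Let $\tilde Z$ be a steered chain, or an ordinary chain, in which case $\tilde B=B$ and $H=0$. Let $\bar Z=(Q,W)$ solve \eqref{eq:diff}, started at $\tilde Z_0$ and driven by $\tilde B$. If $k\delta M\ge1$, then
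\[
\mathrm{KL}(\operatorname{Law}\bar Z_k\,|\,\bar\pi)\le H,\qquad \E\|\tilde Z_k-\bar Z_k\|^2\le Ck\delta\,(E_h+h^2MH).
\]
\end{lemma}

\begin{proof}
The first bound is the data processing inequality. For the second, let $\xi_j,\zeta_j$ be computed from $\tilde B$, and let $\bar g_j=\int_j^{j+1}\nabla U(X_t)\,dt$. Define
\[
\hat W_0=W_0,\qquad \hat W_{j+1}=\beta\hat W_j-\theta\delta\bar g_j+\sqrt{2\delta}\,\zeta_j,\qquad N_j=\hat W_j-W_j .
\]
The difference $\Delta_j=\tilde Z_j-(Q_j,\hat W_j)$ evolves by $\Delta\mapsto\Delta^\circ$, with $G=\mathcal G(\tilde y_j,\omega_j)-\bar g_j$. The variable $\omega_j$ is independent of the past, of $\tau_j$ and of $\tilde B$ on $[0,j+1]$. Conditionally on these, \eqref{eq:pert} applies with $\E|G-g|^2\le\mathcal V$ and
\[
e_t=Q_j-\tau_j\hat W_j-X_t=(X_j-X_t)+(1-\tau_j)W_j-\tau_jN_j,\qquad j\le t<j+1 .
\]

We first estimate $e_t$ when $\tilde B=B$, so that $\bar Z$ is stationary, and we condition on $(\tau_j)$. For a random vector $Y$ in $\R^n$, let $[Y]$ be the least number with $\E e^{\ip uY}\le e^{[Y]^2|u|^2/2}$ for all $u$. By H\"older's inequality this is a norm. By \eqref{eq:basic}, both $[\Gamma W_t]$ and $[\delta\nabla U(X_t)]$ are at most $\sqrt{\delta\Gamma}\le h$. From the definitions,
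\begin{align*}
N_{j+1}-\beta N_j={}&(1-\theta)\delta\bar g_j-\Gamma\int_j^{j+1}(j+1-t)\big(\Gamma W_t+\delta\nabla U(X_t)\big)\,dt\\
&+\sqrt{2\delta}\int_j^{j+1}\big(\Gamma(j+1-t)+\phi(t-j)-1\big)\,dB_t .
\end{align*}
The first line has norm at most $3\Gamma h$, so it contributes at most $3h$ to $[N_j]$. The terms in the second line are independent Gaussian vectors of norm at most $\Gamma\sqrt{2\delta}$. They contribute at most $\Gamma\sqrt{2\delta/(1-\beta^2)}\le\sqrt2\,h$. Hence $[N_j]\le5h$ and $[e_t]\le7h$.

If $[Y]\le7h$, averaging over a Gaussian vector $u$ gives $\E\exp(|Y|^2/(196h^2))\le2^{n/2}$. In the steered case the entropy inequality therefore bounds both $\E|N_j|^2$ and $\E|e_t|^2$ by $196h^2(n+H)$. Summing \eqref{eq:pert} from $\Delta_0=0$ gives $\E\|\Delta_k\|^2\le Ck\delta Mh^2(n+H)+2k\delta^2\mathcal V$. Finally, $\tilde Z_k-\bar Z_k=\Delta_k+(0,N_k)$.
\end{proof}

\begin{lemma}\label{lem:weak}
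For each $p>0$ there is $C_p$, depending only on $p$ and on the bounds for $\chi$ and $\Theta$, such that $\pi_h\big(d_S>C_p\sqrt{C_P}\,(1+E_h)\big)\le p$ whenever $\pi_h(S)\ge1/4$.
\end{lemma}

\begin{proof}
Put $E=1+E_h$ and let $\alpha>0$ be small. The constants $C$ below do not depend on $\alpha$. If $h^2M\ge\alpha^3$, then $n\le\alpha^{-3}E$. In that case \eqref{eq:mom} gives $\pi_hd_S\le4\pi_hr\le C\alpha^{-3}\sqrt{C_P}\,E$, and Markov's inequality suffices. So assume $h^2M<\alpha^3$, and set
\[
R_1=\alpha^{-4}\sqrt{C_P}\,E,\qquad \ell_1^2=\alpha^{-5}C_PE,\qquad k=\lceil4\ell_1^2/(\alpha\delta)\rceil .
\]
For small $\alpha$, the scale $\ell_1$ is admissible and $1/M\le k\delta\le5\alpha^{-6}C_PE$.

Let $(Z_0,\bar Z_0)$ be a $\W_1$-optimal coupling of $\pi_h$ and $\bar\pi$, and put $Y=\|Z_0-\bar Z_0\|$. Let $Z_0'$ be the point of the segment between them at distance $Y\wedge R_1$ from $\bar Z_0$. We run four processes:
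\begin{itemize}
\item synchronously coupled chains $Z$ and $Z'$, started at $Z_0$ and $Z'_0$;
\item a chain $\tilde Z$ started at $\bar Z_0$ and steered towards $Z'$ at scale $\ell_1$;
\item the diffusion $\bar Z$ of Lemma \ref{lem:comp}.
\end{itemize}
By \eqref{eq:sync}, $\E\|Z_k-Z_k'\|\le\E(Y-R_1)_+$. By Lemma \ref{lem:steer}, $\E\|Z'_k-\tilde Z_k\|\le e^{-1/\alpha}R_1\le\alpha R_1$ and $H\le\alpha^{-3}E$. Then $h^2MH\le E$, so Lemma \ref{lem:comp} gives $\E\|\tilde Z_k-\bar Z_k\|\le C\alpha R_1$. By \eqref{eq:TE}, $\W_1(\operatorname{Law}\bar Z_k,\bar\pi)\le C\alpha R_1$. Since $Z_k\sim\pi_h$, the triangle inequality yields
\[
\E Y=\W_1(\pi_h,\bar\pi)\le\E(Y-R_1)_++C\alpha R_1 .
\]
As $\E Y$ is finite, it follows that $\E(Y\wedge R_1)\le C\alpha R_1$, and so $\mathbb P(Y>R_1)\le C\alpha$.

Combining this with Chebyshev's inequality under $\bar\pi$ gives $\pi_h(|d_S-\bar\pi d_S|>2R_1)\le C\alpha$. Choose $\alpha$ with $C\alpha<\min(p,1/4)$. Since $d_S$ vanishes on $S$, we must have $\bar\pi d_S\le2R_1$. Hence $\pi_h(d_S>4R_1)\le p$.
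\end{proof}

\subsection{Completion of the proof}\label{sec:complete}

\begin{proof}[Proof of the upper bound in \textup{(a)}]
Let $K=P^{k_\ell}$, let $S$ be large, and let $R_2=C_p\sqrt{C_P}(1+E_h)$. Put $u=K(\cdot,\{d_S>R_2\})$, and take $V$ from Lemma \ref{lem:fluct} for $f=d_S$. The Cauchy--Schwarz inequality gives
\[
Kd_S\le R_2+u\,Kd_S+\sqrt u\,V .
\]
By Lemma \ref{lem:weak}, $\pi_hu\le p$. So $u\le32p$ and $V\le32A\ell$ outside a set of measure $1/16$. Choose $p$ small in terms of $A$, and then $\ell=C\sqrt{C_P}(1+E_h)$ with $C$ large. Then $\ell$ is admissible, and $Kd_S\le s\ell/16$ outside that set. This is (H4). Proposition \ref{prop:abs}(ii) with $j=0$ gives $D_h\le C\ell$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:T1}--\eqref{eq:T3}]
We first show that $D_h^2\ge1/(2M)$. Start the chain at $\pi_h$, which we now know has second moments. Stationarity gives $\E\nabla U(y_0)=0$ and $\E w_0=0$. For a random vector, let $\Var$ denote the trace of its covariance. Since $\Var q_1=\Var q_0$, \eqref{eq:NF} gives
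\[
n\le\E\ip{q_0-\E q_0}{\nabla U(y_0)}\le M(\Var q_0\,\Var y_0)^{1/2}\le2MnD_h^2 .
\]

Hence $\ell=C_0D_h$ is admissible for a large constant $C_0\ge1$. For large $S$ we have $\frac14(\pi_hd_S)^2\le\Var_{\pi_h}d_S$, so $\pi_hKd_S=\pi_hd_S\le2D_h$. Markov's inequality gives (H4) once $C_0\ge512/s$. Thus Proposition \ref{prop:abs} applies to $K=P^{k_\ell}$. We keep this $\ell$ and $K$ for the rest of the article.

For $1$-Lipschitz $f$, write $P^kf=K^j(P^if)$ with $0\le i<k_\ell$. Then $P^if$ is $1$-Lipschitz and $j\ge k\delta/(17\ell^2)-1$. Part (ii) of the proposition gives \eqref{eq:T2} and the upper bound in \eqref{eq:T3}. It also gives \eqref{eq:T1}, by integration along the segment from $z$ to $z'$, because $r$ is convex. Uniqueness of $\pi_h$ follows from \eqref{eq:T2}. Finally, Lemma \ref{lem:fluct} and the law of total variance give
\begin{equation}\label{eq:totvar}
\Var_{\pi_h}f\le\Var_{\pi_h}(P^kf)+Ck\delta,
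\end{equation}
which is the lower bound in \eqref{eq:T3}.
\end{proof}

\begin{proof}[Proof of the lower bound in \textup{(a)}]
Let $f$ be $1$-Lipschitz and let $\nu$ have a finite first moment. Proposition \ref{prop:abs}(iii), with $S=\{|f-\pi_hf|\le\sqrt2D_h\}$, shows that
\begin{equation}\label{eq:transfer}
\W_1(\nu K,\nu)\le s\ell/16\quad\Longrightarrow\quad\nu(|f-\pi_hf|\le CD_h)\ge3/4 .
\end{equation}
Lemma \ref{lem:comp} with $H=0$ gives $\W_1(\bar\pi K,\bar\pi)\le C\ell\sqrt{E_h}$. So \eqref{eq:transfer} applies to $\nu=\bar\pi$ when $E_h\le c$. A $1$-Lipschitz function of $x=q-w$ is $\sqrt2$-Lipschitz in $z$. It therefore lies in an interval of length $CD_h$ with $\pi$-probability at least $3/4$. This interval contains its median, and (F2) gives $C_P\le CD_h^2$.
\end{proof}

\begin{proof}[Proof of \textup{(b)}]
Let $\Lambda=\{\|z\|\le R_0/2\}$. We may assume $R\le R_0/16$. For $|x|=R_0/8$ we have $U(2x)\ge\ip{\nabla U(x)}x\ge m_0R_0^2/100$. By convexity, $U(y)\ge m_0R_0^2/100$ whenever $|y|\ge R_0/4$. Outside $\Lambda$, either $|y_0|>R_0/4$ or $|w_0|>R_0/8$. Since $\delta/\Gamma\le1/m_0$, \eqref{eq:mom} gives
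\[
\pi_h(\Lambda^c)\le Cn/(m_0R_0^2).
\]

Couple chains from $z$ and $z'$ synchronously, with difference $\Delta_j$. Let $I_j$ be the indicator that both lie in $\Lambda$ at time $j$. We have $\|\Delta\|^2\le2|y|^2+3|w|^2$ and $1-\beta^2\ge\delta m_0$. So the term subtracted in \eqref{eq:sync} is at least $(1-\chi)\delta m_0I_j(\|\Delta_j\|^2/3-2R^2)$. Take $k=\lceil300/((1-\chi)\delta m_0)\rceil$ and sum over $j<k$ to obtain
\[
\frac1k\sum_{j<k}\E\,I_j\|\Delta_j\|^2\le6R^2+\frac{\|z-z'\|^2}{100}.
\]
Put $u=k^{-1}\sum_{j<k}P^j(\cdot,\Lambda^c)$ and $S=\{u\le1/200\}$. Then $\pi_h(S^c)\le200\,\pi_h(\Lambda^c)$, which is as small as we wish if the constant in the condition on $R_0$ is large. Both $\E\|\Delta_j\|$ and $\E\|\Delta_j\|^2$ are non-increasing in $j$. For $z,z'\in S$, the Cauchy--Schwarz inequality gives
\[
\E\|\Delta_k\|\le\frac1k\sum_{j<k}\E\|\Delta_j\|\le3R+\Big(\frac1{10}+\sqrt{u(z)+u(z')}\Big)\|z-z'\|\le3R+\frac{\|z-z'\|}5 .
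\]

Let $f$ be $1$-Lipschitz. The function $\tilde f=\inf_{z'\in S}\{P^kf(z')+\|\cdot-z'\|/5\}$ is $\frac15$-Lipschitz and lies within $3R$ of $P^kf$ on $S$. Thus $|P^kf-\tilde f|\le3R+2d_S$ everywhere. Proposition \ref{prop:abs}(i) gives $\pi_h(d_S^4)\le CD_h^4$, so $\pi_h(d_S^2)\le CD_h^2\,\pi_h(S^c)^{1/2}\le D_h^2/100$. Now \eqref{eq:totvar} yields
\[
D_h\le C/\sqrt{m_0}+D_h/5+3R+D_h/5 .
\]
Since $D_h$ is finite, this proves (b).
\end{proof}

\section{Stochastic Gradients}\label{sec:SG}

Suppose that $U=U_0+\sum_{i=1}^NU_i$, with all terms convex. For $i\ge1$, let $\nabla U_i$ be $M_1$-Lipschitz and bounded by $G_1$. Estimate the sum from $N_b$ indices drawn uniformly with replacement. Then our assumptions hold with
\[
L=NM_1/N_b,\qquad \mathcal V\le\sigma^2=N^2G_1^2/N_b .
\]
The value of $L$ comes from \eqref{eq:coco} for each $U_i$, and that of $\sigma$ from the bounded differences inequality. For the control variate estimator, replace $G_1$ by $2G_1$.

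The hypothesis of \cite{LPW} is $\E\|D_x\mathcal G(x,\omega)-\nabla^2U(x)\|^2\le C_G$. It gives $\E|\mathcal E(x,\omega)-\mathcal E(y,\omega)|^2\le C_G|x-y|^2$, and hence Assumption \ref{as:L} with $L=C_G/m$ when $m>0$. In the strongly convex case Assumption \ref{as:sigma} can be dropped, and the contraction is uniform.

\begin{proposition}\label{prop:sync}
Suppose that Assumptions \ref{as:U} and \ref{as:L} hold, that $\chi<1$, and that $U$ is $m$-strongly convex. Then synchronously coupled chains satisfy
\[
\E\|Z_k-Z'_k\|^2\le(1-c_*)^k\|Z_0-Z_0'\|^2,\qquad c_*=\frac{2(1-\chi)\delta m}{1+4\delta m/(1-\beta^2)} .
\]
Under the hypothesis of \cite{LPW} one may instead compute $\chi$ with $L=0$ and replace $c_*$ by $c_*-4\delta^2C_G$.
\end{proposition}

\begin{proof}
Combine \eqref{eq:sync}, the bound $\ip gy\ge m|y|^2$, and
\[
\|\Delta\|^2\le(|y|+|w|)^2+|w|^2\le\Big(\frac1{2\delta m}+\frac2{1-\beta^2}\Big)\big(2\delta m|y|^2+(1-\beta^2)|w|^2\big).
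\]
For the second statement, use \eqref{eq:master} with $L=0$ and $\E|G-g|^2\le C_G|y|^2\le2C_G\|\Delta\|^2$.
\end{proof}

On the ranges of \cite{LPW}, with $L=0$, we have $\chi^2\le5/16$ and $1-\beta^2\ge6\delta M$. Hence $c_*\ge\delta m/2$, which is at least the rate of \cite[Theorem 5.1]{LPW} for every scheme. For EM, BBK, SPV, SVV and SES the noise penalty is $4h^2C_G/\gamma^2$, whereas in \cite[Theorem 7.2]{LPW} it is of order $h^2C_G/M$.

\section{Overdamped Limit}

The constants in Theorem \ref{thm:main} do not depend on $\gamma$, and the proof allows $\beta=0$. For OBABO, BAOAB and rOABAO we may therefore set $\eta=0$. Then $\delta=h^2/2$ and $\chi^2=\delta(3M/2+L)$.

In this limit the points $y_k$ of OBABO follow stochastic gradient Langevin dynamics with stepsize $\delta$. Those of BAOAB follow the Leimkuhler--Matthews recursion
\[
y_{k+1}=y_k-\delta\,\mathcal G(y_k,\omega_k)+\sqrt{2\delta}\,\frac{\xi_k+\xi_{k-1}}2,\qquad k\ge1.
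\]
Both overdamped methods thus converge at the rates of Theorem \ref{thm:main} for every convex potential.

\section{Examples}

\subsection{Bayesian logistic regression}
Let $U(x)=\frac m2|x|^2+\sum_i\varphi(\ip{a_i}x)$, where $\varphi(t)=\log(1+e^t)$, $|a_i|\le a$ and $m\ge0$. Assume that the posterior is proper. The global convexity constant is $m$, whatever the data.

Let $m_*$ be the least eigenvalue of the Hessian at the mode $x_*$. Since $|\varphi'''|\le\varphi''$, we have $\nabla^2U(x)\succeq e^{-a|x-x_*|}\nabla^2U(x_*)$. If $m_*\ge Ca^2n$, then Theorem \ref{thm:main}(b), centred at $x_*$, applies with $R=0$, $R_0=1/a$ and $m_0=m_*/e$. It gives $c(h)\ge c\,\delta m_*$, even for a flat prior.

\subsection{The dependence on dimension}
The factor $(1+E_h)^2$ in Theorem \ref{thm:main}(a) cannot be improved for the class of schemes as a whole.

\begin{proposition}
Consider EM with exact gradients, $\gamma=4$ and $h\le1/8$. There are universal constants $c,C>0$ such that, whenever $h^2n\ge C$, some convex potential on $\R^n$ with $M=3$ has $C_P\le C$ and $D_h\ge c\,h^2n$.
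\end{proposition}

\begin{proof}
Write $x=(x',x'')\in\R^d\times\R$ with $d=n-1$, and let $\psi(x')=(|x'|-\sqrt d)_+$. Define
\[
F(x)=\min_{u}\big\{\max(\psi(u')^2,|u''|)+|x-u|^2\big\},\qquad \Pi=F-\tfrac12\psi^2,\qquad U=\tfrac12|x'|^2+\Pi .
\]
The Moreau envelope $F$ is convex with $2$-Lipschitz gradient. The function $\frac12(|x'|^2-\psi^2)$ is convex with $1$-Lipschitz gradient. So $U$ is convex, we may take $M=3$, and $\chi\le1/2$. From the definition,
\[
\max\big(\tfrac12\psi^2,\ |x''|-\tfrac14\big)\le F\le\max(\psi^2,|x''|),
\]
and $F=\psi^2/2$ when $|x''|\le\psi^2/4$.

Under the standard Gaussian law $\mathcal N_d$, the function $\psi^2$ has mean at most $1$ and vanishes with probability at least $1/2$. Also $\int e^{-\Pi}dx''\le\frac52+\psi^2$, and $\Pi\le1$ where $\psi=0$ and $|x''|\le1$. Hence $\pi$ is within total variation distance $1-1/(4e)$ of $\mathcal N_d\otimes\mathrm{Unif}[-1,1]$. By (F3), $C_P\le C$.

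We now construct a nearly invariant law $\nu$. Put $t=h\sqrt d/20$ and $a=t^2/4$. Let $(x',v')$ have the stationary Gaussian law of EM for the potential $|x'|^2/2$. Solving the covariance equations shows that each coordinate of $x'$ has variance
\[
\frac{\gamma}{\gamma-h}\cdot\frac{2-\gamma h+h^2}{2-\gamma h+h^2/2}\in[1+h/4,\,2].
\]
In particular $\E|x'|\ge\sqrt d+2t-2$. Independently, let $x''$ be uniform on $[-a,a]$ and let $v''\sim\mathcal N(0,2/(2-\gamma h))$.

The function $\Pi\ge0$ vanishes where $\psi\ge t$ and $|x''|\le a$, and so does its gradient. Thus $|\nabla\Pi|\le3(\sqrt d+t-|x'|)_+$ on the support of $\nu$. Gaussian concentration gives $\nu(|\nabla\Pi|)\le C/a$.

Modify one EM step in two ways. Omit $\nabla\Pi$, and if $|x''+hv''|>a$, keep $x''$ fixed and reverse $v''$ before updating it. The modified step preserves $\nu$. Given $v''$, a reversal has probability at most $h|v''|/(2a)$, and it changes the result by at most $C|v''|$. Therefore $\W_1(\nu P,\nu)\le Ch/a$.

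Take $\ell=C_0D_h$ and $K$ as in Section \ref{sec:complete}. Since $P$ does not increase $\W_1$, we get $\W_1(\nu K,\nu)\le C\ell^2/a$. So either $\ell\ge ca$, or \eqref{eq:transfer} applies to $\nu$ and $f=x''/\sqrt2$. In both cases $D_h\ge ca$.
\end{proof}

\section{Conclusion}

The exponential convergence established in \cite{LPW} does not require strong convexity. For every convex potential, the relaxation time of the eight integrators is of order $D_h^2/\delta$. The scale $D_h$ is controlled by the curvature near the mode, by the curvature at large distances, or by the Poincar\'e constant of the target.

Some limitations remain. The constants in Theorem \ref{thm:main} have not been optimized, and those produced by the proof are far from practical values. They are uniform only while $\Theta$ is bounded. We have shown that the factor $(1+h^2Mn)^2$ is attained for EM, but a smaller factor may suffice for the second-order schemes. Finally, the argument needs $\gamma>\sqrt M$, so it does not reach the accelerated rates that the diffusion has at low friction \cite{CLW}.

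\end{document}
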